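# Size-Dependent Validity of Mutual Neighborhood Clusters at Large Thresholds

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The significance of a cluster depends on its size as well as on the threshold that produced it. This note determines that dependence for the mutual neighborhood clustering algorithm (MNCA), applied to $N$ uniform points in a convex window of fixed dimension $K\ge2$. The threshold $d$ is assumed to exceed a constant that depends on the window. For $d=o(N)$, the probability of two clusters of size proportional to $N$ is found to leading exponential order. The exponent is $d^{1/K}N^{1-1/K}$ times the least area of a surface that divides the window accordingly, times a surface tension. For $d=o(\ln N)$ and a smooth or rectangular window, the size of the second largest cluster is found up to a factor $1+o(1)$, at all such thresholds at once. This gives an asymptotically sharp validity rule. The surface tension is defined by a limit and is bounded explicitly as $d\to\infty$.**

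*Index Terms*—**Cluster validity, isoperimetry, large deviations, percolation, Poisson point processes.**

## I. Introduction

A cluster is evidence of structure only if unstructured data would rarely produce one like it. For the MNCA [1], Smith [2] compares the user's threshold with an estimate of the threshold that connects random data. Connectivity of related neighbor graphs has since been studied rigorously [3]–[5].

Connectivity gives one stray point the same significance as a division of the data into halves. It also gives no verdict at lower thresholds, where random data always have some stray points. Size is the natural remedy, as in the runt test for single linkage [6]. This note finds, for sufficiently large thresholds, how large a spurious MNCA cluster can be and how improbable a macroscopic one is.

The closest results concern the fixed-radius graph at a fixed supercritical density. Its second largest component has order $(\ln N)^{K/(K-1)}$, and its large deviations have surface order [7], [8]; see also [9]. Exact exponents are known for lattice models through the Wulff construction [10]–[12]. I know of no corresponding result for a nearest neighbor graph.

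The use of nearly flat cubes, and the choice of a good section by averaging, come from [11] and [12]. Two further ingredients are needed here. MNCA connectivity is not monotone in the point set, so separating surfaces are joined by a local replacement of points (Lemma 6). Also, $d$ may grow with $N$, so flat cubes must be found in a range of scales that does not depend on $d$ (Lemma 3). For this we apply a pigeonhole argument over scales to the functional studied in [13].

## II. Approach

As in [2], random data are $N$ independent uniform points in a compact convex window $\Omega\subset\mathbb R^K$. We take $K\ge2$ and $|\Omega|=1$. Our statistic is $S_N(d)$, the size of the second largest cluster at threshold $d$, with $S_N(d)=0$ if there is only one cluster.

Let $\omega=\omega_K$ be the volume of the unit ball. Let $\rho_d$ be the probability that a typical point of a homogeneous Poisson process on $\mathbb R^K$ lies in an infinite cluster. Let $I(a)$ be the least perimeter, within the interior of $\Omega$, of a subset of volume $a$.

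There is an integer $d_0=d_0(\Omega)$ for which the following theorems hold. The numbers $\theta_d$, defined in (2), depend only on $K$ and $d$. They lie between two positive constants for $d\ge d_0$.

**Theorem 1:** Fix $0<a<1/2$. If $d_0\le d=o(N)$, then
$$\ln P[S_N(d)\ge a\rho_dN]=-(1+o(1))\,\theta_d\,I(a)\,(d/\omega)^{1/K}N^{1-1/K}.$$

**Theorem 2:** Suppose that $\Omega$ is a rectangular box or has a $C^1$ boundary. Put
$$s(N,d)=\rho_d\left(\frac{\ln N}{K\theta_d\,d^{1/K}}\right)^{K/(K-1)}.$$
Let $d_N=o(\ln N)$ and $0<\gamma<1$. There is $c>0$ such that, for large $N$, with probability at least $1-N^{-c}$,
$$(1-\gamma)s(N,d)\le S_N(d)\le(1+\gamma)s(N,d)\qquad\text{for all }d_0\le d\le d_N.$$

**Theorem 3:** As $d\to\infty$, we have $\rho_d\to1$ and
$$(4\sqrt K)^{-1/K}\le\liminf\theta_d\le\limsup\theta_d\le1.$$

Theorem 2 supplies the validity rule. A cluster other than the largest is accepted if it has more than $(1+\gamma)s(N,d)$ points. The probability of any false acceptance tends to zero, even if $d\in[d_0,d_N]$ is chosen after seeing the data. With any factor below one in place of $1+\gamma$, it tends to one.

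## III. The MNCA as a Graph

Two points $x,y$ are joined in $G_d$ if the neighbor rank of $y$ from $x$, plus that of $x$ from $y$, is at most $d$. Clusters are the components of $G_d$. We draw edges as segments.

The *two balls* of $x,y$ are the closed balls of radius $|x-y|$ about $x$ and $y$. Let $R_j(z)$ be the distance from $z$ to its $j$th nearest data point, counting $z$ if it is one. This function is 1-Lipschitz. Put $q=\lfloor d/2\rfloor$. We use three properties.

- **P1** If $2|x-y|<R_q(x)$, then $xy$ is an edge.
- **P2** Each ball of an edge holds at most $d$ points. Hence $|x-y|<R_{d+1}(x)$, and $|x-y|<2R_{d+1}(z)$ for every $z$ on the edge.
- **P3** Whether $xy$ is an edge depends only on the points in its two balls. Adding points never creates an edge between existing points.

A red and blue coloring of the points is *proper* if no edge is bichromatic.

Theorems 1 and 2 use only P1–P3 and invariance under similarities. They therefore also hold, with their own constants, for the mutual $(d-1)$-nearest neighbor graph.

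## IV. Assumptions and Conventions

None of the approximations A1–A3 of [2] is used. Place the origin inside $\Omega$, and rescale the window to
$$D=n\Omega,\qquad n=(N/d)^{1/K}.$$
Throughout, $n$ is large. Unless stated otherwise, the data are a Poisson process $\mathcal P$ of intensity $d$ on $D$. Conditioning on $N$ points multiplies a probability by at most $C\sqrt N$. The factor is at most $C$ for an event determined by a region of volume at most $|D|/2$.

Constants $c,C$ depend only on $\Omega$, $a$, and $\gamma$, unless other parameters are displayed. **No constant, and no meaning of "sufficiently large," depends on $d$.**

Write $X^{+t}$ for the closed $t$-neighborhood of $X$, and $D_t$ for the points of $D$ farther than $t$ from its boundary. The *load* of $X$ is $L(X)=d|X|+\#(\mathcal P\cap X)$. Convexity gives $|B(z,t)\cap D|\ge ct^K$ for $z\in D$ and $t\le n$.

We use the following published results.

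- **G1** The function $I$ is continuous on $[0,1]$, positive on $(0,1)$, and symmetric about $1/2$. Moreover, $I^{K/(K-1)}$ is concave [14].
- **G2** At almost every point for the perimeter measure of a set of finite perimeter, magnifications of the set converge to a half-space, and the perimeter has density one [15, Ch. 15].
- **G3** Call $Z$ *almost minimal* in an open set if changing it to $Z'$ on a compact subset lowers its perimeter by at most $|Z\triangle Z'|$. Such sets form a compact class in $L^1_{\rm loc}$, and their perimeter measures converge weakly along convergent sequences. A ball of radius $1/2$ in the open set, centered on the support of the perimeter measure, carries perimeter at least $c$ [15, Ch. 21].

## V. Derivation

### A. Surface Tension

Let $W$ be a cube of side $r$. An *equator* parallel to a face divides it into a red half $W^-$ and a blue half. A colored point is *wrong* if its color differs from that of its half.

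Let $E(W,\delta)$ be the event that the points in $W$ can be colored so that:

1. no edge with both balls in $W$ is bichromatic;
2. the unit neighborhood of the wrong points has volume at most $\delta r^K$.

This event depends only on the points in $W$. Its probability does not depend on the position or orientation of $W$. Define
$$\psi_d(r,\delta)=-\frac{\ln P[E(W,\delta)]}{d\,r^{K-1}},\tag{1}$$
$$\tau_d=\lim_{\delta\downarrow0}\liminf_{r\to\infty}\psi_d(r,\delta),\qquad\theta_d=\omega^{1/K}\tau_d.\tag{2}$$

For large $r$ and every $\delta$,
$$\psi_d(r,\delta)\le C_0(K).\tag{3}$$
To see this, require a slab of width $3\sqrt K$ about the equator to be empty. Tile an adjacent layer by cubes of side between 2 and 3, and require more than $d$ points in each. These requirements have probability at least $\exp(-C_0dr^{K-1})$. By P2, no edge crosses the slab.

For parameters $\delta,r_0,r_1$, we abbreviate
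$$\tau^*=\inf_{r_0\le r\le r_1}\psi_d(r,\delta).$$

### B. Contours and Five Estimates

Fix $\xi>0$ with $\omega(11\xi)^K\le1/4$. Fix $\kappa\ge1$ so large that $|B(w,\kappa-\xi)\cap D|\ge2$ for $w\in D$.

A *block* is a closed unit lattice cube meeting $D$. It is *good* if every $w\in D$ within $3\kappa$ of it satisfies
$$R_1(w)\le\xi,\qquad R_q(w)>10\xi,\qquad R_{d+1}(w)\le\kappa.$$
Otherwise it is *bad*. A *contour* is a component of the part of $D$ covered by bad blocks.

A *cut* is a partition $D=A\cup\Gamma\cup A'$ such that $\Gamma$ is a contour, $A$ and $A'$ are unions of components of $D\setminus\Gamma$, and some proper coloring is red on $A$ and blue on $A'$. Its *sides* are the connected sets $A\cup\Gamma$ and $A'\cup\Gamma$. It is an *$M$-cut at $Q_0$* if $\Gamma$ has at most $M$ blocks, one of which is $Q_0$.

The next five lemmas hold for $d\ge d_0$ and are proved in Section VI.

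**Lemma 1:**

(a) A given block belongs to a contour of at least $M$ blocks with probability at most $e^{-c_1dM}$.

(b) We have $\rho_d\ge1/2$ and $\rho_d\to1$.

(c) Any two distinct clusters lie on opposite sides of some cut.

**Lemma 2:** Let $\varepsilon>0$, $M\ge1$, and $v\ge C(\varepsilon)M$. With probability at least $1-e^{-c(\varepsilon)dv}$, no side $H$ of an $M$-cut at $Q_0$ with $|H|\le v$ and $|H\setminus D_1|\le CM$ contains a cluster of $(\rho_d+\varepsilon)dv$ or more points.

**Lemma 3:** Given $\varepsilon,\delta\in(0,1)$ and large $r_0$, let $r_1$ be sufficiently large. Let $M\ge r_1$ and $p>0$. Consider the event that some $M$-cut at $Q_0$ satisfies
$$\operatorname{Per}(Z;D_{r_1})\ge p\quad\text{for every }Z\subset D\text{ with }|A\triangle Z|\le r_1M.\tag{4}$$
It is contained in an event that is determined within distance $CM$ of $Q_0$ and has probability at most $\exp(-d(\tau^*p-\varepsilon M))$.

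For the lower bounds, fix a finite union $A_0$ of convex polytopes and a scale $m$. We need two settings. In the first, $m=n$ and $\partial A_0\cap\partial\Omega$ has zero area. In the second, $(mA_0)^{+m}\subset D$, after a translation. Put $\Sigma=D\cap\partial(mA_0)$, and let $|\Sigma|>0$ be its area. The *natural* coloring is red on $mA_0$ and blue elsewhere.

**Lemma 4:** Given $\varepsilon>0$, let $\delta$ be sufficiently small, then $r_0$ sufficiently large, and let $r_1\ge r_0$. Put $b=m^{1/4}$ and $V=D\cap\Sigma^{+3b}$. For large $m$, there is an event determined in $V$, of probability at least $\exp(-d(\tau^*+\varepsilon)|\Sigma|)$, on which some proper coloring is natural outside $\Sigma^{+b}$ and $V$ holds at most $2d|V|$ points.

**Lemma 5:** Let $O$ be bounded, open, and connected, with $mO\subset D$. Given small $\varepsilon>0$, there is a compact $O_1\subset O$ with the following property. For large $m$, on an event determined in $mO_1$ and of probability at least $\varepsilon/2$, one cluster has at least $(\rho_d-2\varepsilon)d|mO|$ points in $mO_1$. On this event, the number of points in $mO_1$ is also within $m^{1/4}(dm^K)^{1/2}$ of its mean.

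### C. Proof of Theorem 1

Choose $\varepsilon,\delta,r_0,r_1$ in that order, as the lemmas require. Let $e(\varepsilon)$ denote a quantity that tends to zero with $\varepsilon$, uniformly in $d$.

*Upper bound.* Take $M=M_0n^{K-1}$. By Lemma 1(a) and (3), contours with more than $M$ blocks are negligible if the constant $M_0$ is large.

Two clusters of at least $a\rho_dN$ points lie on opposite sides of a cut. By Lemma 2, both sides have volume at least $(a-\varepsilon)n^K$, except with probability $\exp(-c(\varepsilon)dn^K)$. Since
$$D'=(1-Cr_1/n)D\subset D_{r_1},$$
G1 gives (4) with $p=(I(a-\varepsilon)-o(1))n^{K-1}$. Apply Lemma 3 and sum over $Q_0$. This sum and the conditioning on $N$ points cost a factor $\exp(o(dn^{K-1}))$.

The same volume bounds force $\Gamma$ to have at least $cn^{K-1}$ blocks. Hence Lemma 1(a) also gives
$$P[S_N(d)\ge a\rho_dN]\le\exp(-cdn^{K-1}).\tag{5}$$

*Lower bound.* Choose $A_0$ so that $u=|A_0\cap\Omega|$ is within $\varepsilon$ of $a+\sqrt\varepsilon$, and its boundary has area at most $(1+\varepsilon)I(u)$ in $\Omega$ and zero area on $\partial\Omega$. Such a set is obtained by slightly dilating a minimizer, smoothing its indicator, approximating by a piecewise affine function, and choosing a level set by the coarea formula.

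If the components of the interior of $A_0\cap\Omega$ have volumes $u_i$, then G1 gives
$$(1+\varepsilon)I(u)\ge\sum_iI(u_i)\ge I(u)\sum_i(u_i/u)^{1-1/K}\ge I(u)\,(u/\max_i u_i)^{1/K}.$$
Thus one component has volume at least $(1+\varepsilon)^{-K}u$. The same argument applies to the complement.

Apply Lemma 5 to these two components and Lemma 4 to $\Sigma$. The three events are independent for large $n$. Together they give a red cluster and a blue cluster of at least $a\rho_dN$ points each.

The rest of $D$ has volume at least $c(\varepsilon)n^K$. For the total to be $N$, its count must take a prescribed value within $\Delta=C(dn^{K-3/4}+n^{1/4}\sqrt N)$ of its mean. By Stirling's formula, this has probability at least
$$c(\varepsilon)N^{-1/2}e^{-C(\varepsilon)\Delta^2/N}=\exp(-o(dn^{K-1})).$$

*The constant.* We have shown that, for large $n$ and all $d\ge d_0$,
$$\left|\frac{-\ln P[S_N(d)\ge a\rho_dN]}{dn^{K-1}}-\tau^*I(a)\right|\le e(\varepsilon).\tag{6}$$
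Fix $d$. Let $n$, then $r_1$, then $r_0$ tend to infinity, and let $\delta$ and then $\varepsilon$ tend to zero. It follows that the quotient in (6) converges to $\tau_dI(a)$. Substituting this limit back into (6) gives
$$|\tau^*-\tau_d|\le e(\varepsilon)\qquad\text{for all }d\ge d_0.\tag{7}$$
By (3) and (5), $c\le\tau_d\le C_0$. Now (6) and (7) prove the theorem. ∎

### D. Proof of Theorem 2

Take $\varepsilon$ small in terms of $\gamma$. The number $v_*=s(N,d)/(\rho_dd)$ satisfies
$$d\tau_dK\omega^{1/K}v_*^{1-1/K}=\ln N.\tag{8}$$
It suffices to bound the failure probability by $N^{-c}$ for each $d$, since there are at most $\ln N$ values.

*Upper bound.* Put $M=M_0(\ln N)/d$. Then $M\to\infty$ and $v_*/M\to\infty$. For a large constant $M_0$, all contours have at most $M$ blocks, except with probability $N^{-2}$.

Suppose two clusters exceed $(1+\gamma)s(N,d)$. Take a cut between them, at a block $Q_0$, and fix $z\in Q_0\cap D$. The window contains a ball $B(0,cn)$. Every point of $D$ farther than $CM$ from $z$ can be joined to that ball by a segment avoiding $B(z,\sqrt KM)$. These points therefore lie in one component of $D\setminus\Gamma$. So one side, say $H=A\cup\Gamma$, lies in $B(z,CM)$.

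For every fixed $t\ge1$,
$$|H\setminus D_t|\le CtM.\tag{9}$$
This is trivial if $|z|<cn/4$. Otherwise, move from any point of $H$ in the direction $-z$. By convexity, the distance to $\partial D$ is at least a constant times the distance traveled, until after the path has left $B(z,CM)$. Each line in this direction therefore meets $H\setminus D_t$ in length at most $Ct$. If it meets $H$, it also meets $\Gamma$. This proves (9).

Lemma 2 now gives $|H|\ge(1+\gamma/2)v_*$, except with total probability $N^{-2}$.

Put $R=\ln^2N$. For a box, let $j$ be the number of faces of $D'$ within distance $R$ of $z$. For a $C^1$ window, let $j=1$ if $\partial D'$ is that close, and $j=0$ otherwise. In $B(z,R)$, the set $D'$ agrees with a copy of $\mathbb R^{K-j}\times\mathbb R_+^j$, after a map that distorts lengths by a factor $1+o(1)$. By reflection, a set of volume $v$ in this model has relative perimeter at least $2^{-j/K}K\omega^{1/K}v^{1-1/K}$.

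Let $|A\triangle Z|\le r_1M$. By averaging, some sphere about $z$ of radius between $CM$ and $R$ meets $Z$ in area $o(1)$. Truncate $Z$ there. By (9), the part that remains in $D'$ has volume at least $(1+\gamma/3)v_*$. Hence (4) holds with
$$p=2^{-j/K}K\omega^{1/K}\bigl((1+\gamma/4)v_*\bigr)^{1-1/K}.$$

There are at most $N^{1-j/K+o(1)}$ blocks of type $j$. Lemma 3, (7), and (8) bound the total probability by
$$\sum_{j=0}^KN^{1-j/K-(1+c)2^{-j/K}+o(1)}\le N^{-c/3},$$
because $2^{-x}\ge1-x$. The events of Lemma 3 are local, so conditioning on $N$ points costs only a constant. For the two exceptional events, the factor $C\sqrt N$ is harmless.

*Lower bound.* Let $A_0$ be a convex polytope of volume one and surface area at most $(1+\varepsilon)K\omega^{1/K}$. Take $m^K=(1-\gamma/2)v_*$.

The window holds $N^{1-o(1)}$ disjoint translates of $(mA_0)^{+m}$. In each, independently, the events of Lemmas 4 and 5 both occur with probability at least $N^{-1+c}$, by (7) and (8). Two successes give two distinct clusters of at least $(1-\gamma)s(N,d)$ points. Fewer than two occur with probability at most $\exp(-N^{c/2})$, which remains negligible after conditioning. ∎

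## VI. Cuts in a Poisson Process

### A. Proof of Lemma 1

(a) Poisson tail bounds on a $\xi/2$-net show that a block is bad with probability at most $Ce^{-cd}$. Badness has a bounded range of dependence. There are at most $C^M$ connected sets of $M$ blocks containing a given block. This proves (a) when $d_0$ is large.

Call a component of the complement of the contours in $D$ a *sea*. Let $z$ lie in a sea, and join two data points of $B(z,3\kappa)$ by a segment. Mark it at spacing at most $\xi$. The data points nearest to consecutive marks are within $3\xi$ of each other, so they are equal or adjacent by P1.

Thus the points of $B(z,3\kappa)$ belong to one cluster, which is locally constant in $z$. By P2, any edge through $z$ belongs to it. Hence *each sea is met by the points and edges of at most one cluster*.

(b) Work in $\mathbb R^K$. If no contour meets or surrounds a given block, that block lies in an unbounded sea, and its points lie in an infinite cluster. By (a), the contrary event has probability at most $\sum_MCM^Ke^{-c_1dM}$. The Cauchy–Schwarz inequality gives $1-\rho_d\le Ce^{-cd}$.

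(c) Form a graph whose nodes are the seas and contours, joining a sea to each contour that its closure meets. The seas and slight thickenings of the contours cover $D$ by connected open sets, no three of which meet. Since $D$ is simply connected, this graph is a tree.

For each of the two clusters, take the nodes met by its points and edges, together with all contours adjacent to the seas among them. This gives subtrees $T_1,T_2$ with no common sea. The node $\Gamma$ of $T_1$ nearest to $T_2$ is a contour.

Let $A$ be the union of the branches at $\Gamma$ whose first sea lies in $T_1$. Let $A'$ be the union of the other branches. The two clusters lie in $A\cup\Gamma$ and $A'\cup\Gamma$, respectively.

Color the first cluster and all points of $A$ red, and all other points blue. An edge leaving $A$ passes through a sea of $T_1$, so it belongs to the first cluster. The coloring is therefore proper. ∎

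### B. Proof of Lemma 2

Partition space into cubes $Q$ of side $\ell\ge1$. Call a cluster *sealed* in $Q$ if $B(x,2R_{d+1}(x))\subset Q$ for each of its points. By P2 and P3, the points in $Q$ determine the sealed clusters.

For $Q\subset D$, let $Y_Q$ count the points of $Q$ outside its sealed clusters. Given a large constant $T$, we can choose $\ell$ and $u\le1$ so that
$$ud\ell^K\ge T/\varepsilon,\qquad \mathbb E\,e^{uY_Q}\le\exp\bigl(u(\rho_d+\varepsilon/4)d\ell^K\bigr).$$
If $1-\rho_d\le\varepsilon/8$, take $u=\varepsilon/8$ and bound $Y_Q$ by the full Poisson count. Only finitely many other $d$ remain. For each, the ergodic theorem gives $Y_Q/(d\ell^K)\to\rho_d$ as $\ell\to\infty$. We then take $u=T/(\varepsilon d\ell^K)$ and use domination by the Poisson count. In all cases, $\ell\le C(\varepsilon)$ and $u\ge c(\varepsilon)$.

The cubes meeting $H$ form a connected family. At most $v/\ell^K$ of them lie in $H$. Each of the others either meets $\Gamma^{+1}$ or contains a point $w\in\partial D$ with $B(w,1)\cap D\subset H\setminus D_1$. So there are at most $CM$ others.

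There are at most $C^{v/\ell^K}$ such families with the two types marked. For each family, add $Y_Q$ over the first type and the full counts over the second. This sum reaches $(\rho_d+\varepsilon)dv$ with probability at most $e^{-u\varepsilon dv/2}$. For large $T$, the union bound is at most $e^{-u\varepsilon dv/4}$.

The sum bounds the size of any cluster in $H$ that is not sealed. A sealed cluster of the stated size would put $dv/2$ points in one cube within distance $Cv$ of $Q_0$. This has probability at most $e^{-cdv}$. ∎

### C. Proof of Lemma 3

We may assume that $1/\varepsilon$ is an integer, and it suffices to obtain $C\varepsilon$ in place of $\varepsilon$.

*Finitely many patterns.* A *pattern* is a finite family of disjoint cubes in $(0,1)^K$, each with a red half. Its *area* is the total area of their equators.

Let $Z$ be almost minimal in $(-1,2)^K$. There is a pattern of area greater than
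$$\operatorname{Per}(Z;[\varepsilon,1-\varepsilon]^K)-\varepsilon$$
whose cubes satisfy $|(Z\triangle W^-)\cap W|<\delta|W|/4$. Indeed, G2 and the Vitali covering theorem cover nearly all of the perimeter by finitely many disjoint balls in which $Z$ is arbitrarily close to a half-ball. Nearly all of each equatorial disk can be covered by a scaled copy of one fixed family of cubes.

By G3, a pattern that works for $Z$ works for all nearby almost minimal sets. By compactness, a finite list of patterns suffices. Let $\zeta=\zeta(\varepsilon,\delta)$ be the smallest side of a cube in this list.

*Choice of scale.* The set $A$ has perimeter at most $CM$ in the interior $D^\circ$. Define
$$\Phi(\lambda)=\min_{Z\subset D}\{\operatorname{Per}(Z;D^\circ)+|A\triangle Z|/\lambda\},$$
and let $Z_\lambda$ be a minimizer. Then $0\le\Phi\le CM$, and
$$\Phi(2\lambda)\le\Phi(\lambda)-|A\triangle Z_\lambda|/(2\lambda).$$
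Consequently, one of the scales $\lambda=2^i\lambda_0$, $0\le i<J$, has
$$|A\triangle Z_\lambda|\le C\lambda M/J.\tag{10}$$
Here $J$ and $\lambda_0\ge r_0/\zeta$ are large in terms of $\varepsilon$ and $\delta$, and $r_1\ge C2^J\lambda_0$.

Put $Z=Z_\lambda$. It is almost minimal after scaling by $1/\lambda$. By (4), its perimeter in $D_{r_1}$ is at least $p$.

*Choice of cubes.* Take a grid of side $\lambda$, shifted by $i\varepsilon\lambda(1,\dots,1)$. For some $0\le i<1/\varepsilon$, the margins of width $\varepsilon\lambda$ along its faces carry perimeter at most $C\varepsilon M$. By G3, at most $CM/\lambda^{K-1}$ cells meeting $D_{r_1}$ carry any perimeter. Placing a listed pattern in each gives disjoint cubes, with sides in $[\zeta\lambda,\lambda]$, of total equatorial area at least $p-C\varepsilon M$.

Discard a cube if $A\triangle Z$ or $\Gamma^{+1}$ occupies more than a fraction $\delta/4$ of it. By (10), the area lost is at most
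$$\frac{CM}{\delta\zeta}\left(\frac1J+\frac1\lambda\right)\le\varepsilon M.$$

Each remaining cube satisfies $E(W,\delta)$. To check this, use the coloring of the cut. A location within distance one of a wrong point lies in $(A\triangle W^-)\cap W$, in $\Gamma^{+1}\cap W$, or within distance one of the equator or of $\partial W$. These three sets have volumes at most $\delta|W|/2$, $\delta|W|/4$, and $\delta|W|/4$.

*Counting.* Every remaining cube meets $\Gamma$. A walk around a spanning tree of its blocks shows that $\Gamma$ meets a connected set of at most $CM/\lambda$ grid cells. The number of possible families of cubes is therefore at most
$$(J/\varepsilon)\,C(\varepsilon,\delta)^{M/\lambda_0}\le e^{\varepsilon M}.$$
By independence, all cubes of a given family satisfy $E(W,\delta)$ with probability at most $\exp(-d\tau^*(p-C\varepsilon M))$. A union bound and (3) finish the proof. ∎

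### D. Repairing a Coloring

The next lemma removes bichromatic edges at a cost controlled by a load. It needs no bound on the local density of the points.

**Lemma 6:** Let $\mathcal P$ be Poisson of intensity $d$ on $V\subset D$. Fix a bounded set $U$ with $U\cap D\subset V$, and prescribe colors on a region disjoint from $U$. Suppose that, on an event $F$, there are a coloring with the prescribed values and a nonempty closed set $T\subset D$ meeting every bichromatic edge, such that
$$T^{+15}\subset U,\qquad L(T^{+15})\le\alpha,\qquad L(U)\le\beta.$$
If $\alpha\le\beta/2$, then a proper coloring with the prescribed values exists with probability at least
$$P[F]\exp(-C\alpha\ln(\beta/\alpha)).$$

*Proof:* Put $\sigma=\min(R_q,1)$, computed from the original points. For $t\in[1,2]$, put
$$h(z)=\operatorname{dist}(z,T)-t,\qquad Y=\{z\in D:|h(z)|\le10\sigma(z)\}.$$
Choose a maximal set $\mathcal N\subset Y$ for which the balls $B(z,\sigma(z)/10)$ are disjoint.

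Delete all points with $h<0$. For each $z\in\mathcal N$, add a *clump* of $d+1$ points in $D\cap B(z,\sigma(z)/40)$. By maximality and the Lipschitz property, every $w\in Y$ has a whole clump within distance $\sigma(w)/2$.

*Lengths of edges.* Let $R'$ refer to the new configuration. We claim that
$$R'_{d+1}(x)\le\max\{h(x),\sigma(x)/2\}\qquad\text{for }x\in D\text{ with }h(x)\ge0.\tag{11}$$
This is clear for $x\in Y$. Suppose $x\notin Y$ and $h=h(x)\le1$, so that $\sigma(x)<h/10$. Consider the three locations at distances $0,h/4,h/2$ from $x$ toward a nearest point of $T$.

If one of them lies in $Y$, a clump lies within $0.8h$ of $x$. Otherwise, each has $q$ surviving points within $h/10$. These three sets of points are disjoint, and $3q\ge d+1$. This proves (11) for $h\le1$. For $h>1$, move toward $T$ until $h=1$ and use the Lipschitz property.

*Properness.* Suppose two surviving points $x,y$ form a bichromatic edge in the new graph. By P2 and (11), either its length is below $\sigma/2$ at one end, or neither of its balls contained a deleted point. By P1 or P3, it was an edge before, so it meets $T$. But then $|x-y|\ge h(x)+t$, which contradicts P2 and (11).

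By P2, edges from the clump at $z$ stay in $B(z,\sigma(z)/10)$, which contains no other clump. The original points in this ball were pairwise adjacent by P1. Two of different colors would both lie within $1/5$ of $T$ and would have been deleted. Give the clump the color of the survivors in this ball, if there are any. The new coloring is proper.

*Number of clumps.* Integration over the disjoint balls gives
$$\sum_{z\in\mathcal N}\left(1+\ln\frac1{\sigma(z)}\right)\le C\int\sigma(w)^{-K-1/2}\,\mathbf 1\{|h(w)|\le12\sigma(w)\}\,dw.$$
The average of the right side over $t\in[1,2]$ is at most $C\int_{T^{+14}}\sigma^{1/2-K}$. For $u\le1$, Fubini's theorem gives
$$|\{w\in T^{+14}:\sigma(w)<u\}|\le\omega u^K\,\#(\mathcal P\cap T^{+15})/q.$$
Hence, for some $t$, the sum is at most $C\alpha/d$.

*Probability.* Put $p=\alpha/\beta$. Delete each point in $U$ independently with probability $p$, and add a Poisson process of intensity $pd$ on $U\cap D$. This preserves the law of $\mathcal P$. Given a configuration in $F$, it performs exactly a replacement of the kind described with probability at least
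$$p^\alpha(1-p)^\beta e^{-p\beta}\prod_{z\in\mathcal N}\bigl(cp\,\sigma(z)^K\bigr)^{d+1}\ge e^{-C\alpha\ln(1/p)}.\qquad∎$$

### E. Proof of Lemma 4

Assume $\varepsilon<1$, and fix a small $\eta>0$. Choose $r\in[r_0,r_1]$ with $\psi_d(r,\delta)\le\tau^*+\varepsilon/2$. Cover $\Sigma$, apart from area $o(m^{K-1})$, by the equators of cubes of side $r$. The cubes lie in $D$, have disjoint interiors, and meet $\Sigma$ only in their equators. Their red halves lie in $mA_0$.

*One cube.* Choose $\chi$ small in terms of $\eta$, and then $\Lambda$ large. Let $X_1$ be the set of centers of open balls of radius $\Lambda/2$ in $W$ that hold at most $d$ points. Consider three conditions.

1. The part of $W$ in any $\chi r^K$ blocks has load at most $\eta^2dr^K$.
2. The set $X_1^{+15}$ is covered by $\chi r^K/2$ blocks.
3. Every ball of radius $\eta r/10$ in $W$ holds more than $d$ points.

Each fails with probability at most $\exp(-c(\eta)dr^K)$. For the first, use a Poisson tail bound and a union bound over sets of blocks. For the second, divide $W$ into cubes of side about $\Lambda/(4\sqrt K)$. These independently hold at most $d$ points with probability at most $e^{-cd\Lambda^K}$, and failure requires a fraction $c\chi$ of them to do so. For the third, use a finite net.

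By (3), imposing these conditions on $E(W,\delta)$ at most halves its probability when $r_0$ is large.

Let $X$ be the union of $X_1$ and the closed $\Lambda$-neighborhood of the wrong points. If $\delta$ is small, conditions 1 and 2 give $L(X^{+15}\cap W)\le\eta^2dr^K$.

Consider concentric cubes $W'$ at distance between $\eta r$ and $2\eta r$ from $\partial W$. We can fix $\lfloor\eta r/31\rfloor$ of them with disjoint shells $(\partial W')^{+15}$. One of these satisfies
$$L\bigl((X\cap\partial W')^{+15}\bigr)\le C\eta dr^{K-1}.\tag{12}$$
At the cost of a factor $r$ in probability, $W'$ can be specified in advance.

*All cubes.* Require these events in every cube. Also require
$$R_{d+1}(z)\le b/2\quad\text{for all }z\in D\text{ at distance }2b\text{ from }\Sigma.\tag{13}$$
This last event is independent of the cubes and has probability tending to one. The joint probability is at least $\exp(-d(\tau^*+2\varepsilon/3)|\Sigma|)$.

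Let $\Sigma_1$ be the closure of $\Sigma\setminus\bigcup W'$, and put $U=(\Sigma\cup\bigcup\partial W')^{+15}$. Then $|\Sigma_1^{+15}|\le C\eta|\Sigma|$ and $|U|\le C|\Sigma|$. With $\eta'=(\ln(1/\eta))^{-1/2}$, Poisson tail bounds give
$$L(\Sigma_1^{+15})\le\eta'd|\Sigma|,\qquad L(U)\le Cd|\Sigma|,$$
except with probability $\exp(-(C_0+2)d|\Sigma|)$. We may therefore impose these bounds as well.

Now work with the graph of $\mathcal P\cap V$. Use the coloring supplied by $E(W,\delta)$ inside each $W'$, and the natural coloring elsewhere. We claim that every bichromatic edge meets
$$T=\Sigma_1\cup\bigcup_W(X\cap\partial W').$$

A bichromatic edge that misses every $W'$ must cross $\Sigma_1$. An edge that meets $W'$ has length below $\eta r/5$, by condition 3, so both its balls lie in $W$. It can be bichromatic only if one end is a wrong point outside $W'$. It then crosses $\partial W'$. The crossing is within $\Lambda$ of that wrong point if the edge has length at most $\Lambda$, and lies in $X_1$ otherwise, by P2. This proves the claim.

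Apply Lemma 6, prescribing the natural colors outside $\Sigma^{+b}$. By (12), we may take $\alpha=2\eta'd|\Sigma|$. The additional exponent is at most $C\eta'\ln(1/\eta')\,d|\Sigma|$, which is below $\varepsilon d|\Sigma|/6$ for small $\eta$. The resampling takes place in $U$, so it preserves (13).

Finally, restore the points outside $V$ and color them naturally. By P3, no edge appears between points of $V$. By (13) and P2, no edge from outside $V$ reaches $\Sigma^{+b}$. The coloring remains proper.

More than $2d|V|$ points fall in $V$ with probability at most $e^{-cd|V|}$. This is negligible because $|V|/|\Sigma|\to\infty$. ∎

### F. Proof of Lemma 5

Choose a connected open $O'$ with closure in $O$ and $|O'|\ge(1-\varepsilon)|O|$. Let $O_1\subset O$ be a compact neighborhood of that closure. Require the stated bound on the count, together with the following.

1. Every contour meeting $(mO')^{+\sqrt m}$ has diameter at most $\ln^2m$.
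2. At least $(\rho_d-\varepsilon)d|mO'|$ points of $mO'$ are joined by a path to a point more than $2\ln^2m$ away.

Condition 1 bounds $R_{d+1}$ by $\ln^2m+C$ in that neighborhood. By P2 and P3, the joint event is therefore determined in $mO_1$. We may compute its probability for a process on $\mathbb R^K$.

Condition 1 and the count bound have probability tending to one. The number of points of $mO'$ in infinite clusters has mean $\rho_dd|mO'|$ and is bounded by the full Poisson count. Hence condition 2 has probability at least $\varepsilon-o(1)$.

Suppose two of the points in condition 2 lay in different clusters, and take a cut between these clusters. Its contour meets the connected set $mO'$, so it lies in a ball of radius $\ln^2m$ interior to $D$. Since $K\ge2$, the complement of that ball in $D$ is connected. One side of the cut thus lies in the ball, which contradicts condition 2. ∎

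## VII. The Size of the Constant

We prove Theorem 3. The assertion about $\rho_d$ is Lemma 1(b). By (7), it suffices to estimate $\psi_d(r,\delta)$ as $d\to\infty$, with $\delta$ small and $r$ in a bounded interval of large values.

### A. Upper Bound

Take $g>\omega^{-1/K}$. A slab of width $g$ about the equator is empty with probability $\exp(-dgr^{K-1})$. Independently, with probability tending to one, every half-ball of radius $g$ in the rest of $W$ holds more than $d/2+1$ points.

A pair across the slab with both balls in $W$ then has rank sum greater than $d$. Thus $\limsup\tau_d\le g$, which gives $\limsup\theta_d\le1$.

### B. Lower Bound

Put $f=2\sqrt K$ and $\ell=(2f\omega)^{-1/K}$. Divide $W$ into cells of small side $\zeta$, arranged in columns perpendicular to the equator. Ignore cells within $3\ell+1$ of $\partial W$.

Assume $E(W,\delta)$, and consider a column with no empty run of length $\ell$. If its points all have one color, a fixed fraction of it lies within distance one of wrong points. At most a fraction $C\delta$ of the columns are of this kind.

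Otherwise the column contains a red point and a blue point within $\ell+C\zeta$ of each other. They are not adjacent, so one of their balls holds at least $d/2$ points.

Thus all but a fraction $C(\delta+1/r)$ of the columns have one of two features:

1. an empty run of cells of length at least $\ell$;
2. a ball of radius $\ell+C\zeta$, about a cell center, with at least $d/2$ points.

The number of ways to specify these features is bounded independently of $d$. Fix one specification, with total base areas $a_1$ and $a_2$ for the two types.

Put $\lambda=(\ln f)/(\omega_{K-1}\ell^{K-1})$. Let $w$ be $\lambda\zeta^{K-1}$ times the sum of the indicators of the specified balls. Then
$$0\le w\le\ln f+O(\zeta),\qquad\int w=(1+O(\zeta))\lambda a_2\omega\ell^K,\qquad\sum_{x\in\mathcal P}w(x)\ge d\lambda a_2/2.$$
By the exponential formula for a Poisson process, the specification has probability at most
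$$\exp\left(-d\left[\ell a_1+\frac{\lambda a_2}2-\int(e^w-1)\right]\right).$$
By convexity of the exponential, the bracket is at least
$$\ell a_1+\ell a_2\,\frac{\omega_K}{\omega_{K-1}}(f\ln f-f+1)-O(\zeta r^{K-1}).$$
Moreover,
$$f\ln f-f+1\ge f+1-e\ge\sqrt{\frac{K+1}{2\pi}}\ge\frac{\omega_{K-1}}{\omega_K}.$$
Let $d\to\infty$ and then $\zeta\to0$. Since $\delta$ and $1/r_0$ may be arbitrarily small, (7) gives $\liminf\tau_d\ge\ell$. This is the stated lower bound on $\theta_d$. ∎

## VIII. Conclusions

Random data can be disconnected by one isolated clump of $d+1$ points, an event of probability at least $e^{-Cd}$ when $d=o(N)$. A connectivity test can therefore never report a smaller significance level than that. Theorem 1 shows that a macroscopic division has the far smaller probability $\exp(-\Theta(d^{1/K}N^{1-1/K}))$, and it identifies the coefficient.

Theorem 2 shows that thresholds far below $\ln N$ can still give valid clusters. It also shows that the random graph approximation A3 of [2] does not extend to cluster sizes. A random graph of fixed mean degree greater than one has a second component of size $O(\ln N)$ [16]. Random data at a fixed large threshold have one of order $(\ln N)^{K/(K-1)}$.

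The results are asymptotic in $N$. The constant $d_0$ has not been computed, and nothing is proved below it. Theorem 2 leaves out thresholds of order $\ln N$, although Lemma 1 shows that the graph is connected with high probability once $d\ge C\ln N$. No closed form for $\theta_d$ is given, but the two bounds in Theorem 3 approach each other as the dimension grows.
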